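# Missing Covariates Make Interaction Necessary in Distributed Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** With complete Gaussian data, one round of averaging attains the pooled regression rate once each node has twice as many observations as covariates, however ill-conditioned the design. We show that any fixed fraction of missing covariates destroys this property. Suppose that $m$ nodes each hold $n\gg p$ observations, covariates are observed with probability $q$, and the covariance eigenvalues lie in $[\kappa,1]$. Put $\chi=(1-q)^{3/2}(q\kappa)^{-1}\sqrt{p/n}$. As $p\to\infty$, the pooled minimax prediction risk has order $\min\{1,\chi^2/m\}$. For $m\ge\chi^3$, order $1+\sqrt\chi$ rounds of nearly linear-size messages are necessary and sufficient to attain it. In the worst case, $m^{1/4}$ rounds are needed, up to a logarithmic factor. The lower bound covers arbitrary protocols. For $\chi\ge1$, a Byzantine quarter of the nodes increases the number of rounds by a factor of order at most $\log m$.

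## 1. Introduction

Distributed regression is cheap when each node has a good picture of the population curvature. With complete Gaussian data, $n\gg p$ observations estimate the covariance with small relative error in every direction. Collinearity then has no effect on communication, and averaging the local least-squares fits is already rate-optimal.

Missing covariates change the nature of the error. The corrected Gram matrix of Loh and Wainwright (2012) has additive error, which can swamp small eigenvalues and make the local loss nonconvex. Wu, Liang and Shi (2026) combine this correction with Byzantine-robust aggregation. They prove geometric convergence when the local curvature error is small compared with the smallest sparse eigenvalue. They also report that their reference experiment does not satisfy their sufficient conditions.

This raises a basic question. Is the difficulty an artifact of the corrected loss, or does missingness have a communication cost that every method must pay? If local curvature is unreliable but the pooled sample is informative, how many rounds are needed?

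We answer these questions for Gaussian regression without sparsity. The answer depends on the *curvature ratio*

$$
\chi=\frac{\Delta}{\kappa},\qquad \Delta=\frac{(1-q)^{3/2}}{q}\sqrt{\frac pn}. \tag{1.1}
$$

The pooled minimax risk has order $\min\{1,\chi^2/m\}$. One round attains it when $\chi$ is small. When $\chi$ is large, every $T$-round protocol with nearly linear-size messages has risk at least $c\,m^{-CT/\sqrt\chi}$. Conversely, $O(\sqrt\chi)$ rounds attain the pooled rate. Thus a problem that takes one round with complete data can take about $m^{1/4}$ rounds after one percent of its entries are deleted.

Section 2 reviews earlier work and defines the model. Section 3 gives two algorithms and the lower bound. Section 4 identifies the pooled rate and the number of rounds, and Section 5 discusses limitations. All proofs are in the Supplementary Material that follows.

## 2. Related Work and Preliminaries

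### 2.1 Related Work

Loh and Wainwright (2012), Wang et al. (2019), and Risebrow and Berrett (2026) study pooled regression with missing covariates. The last paper obtains matching bounds that include a factor $q^{-2}$. These works do not consider communication. Our pooled rate also identifies the joint dependence on $\kappa$ and $1-q$ for ill-conditioned designs.

For complete data, Zhang, Duchi and Wainwright (2013) and Dobriban and Sheng (2021) analyze averaging. Shamir, Srebro and Zhang (2014) and Jordan, Lee and Yang (2019) use local surrogate losses. Zhang and Xiao (2015) accelerate with a shifted local Hessian, and our first algorithm follows that idea.

The closest lower bound is due to Arjevani and Shamir (2015). For local Hessians within $\Delta$ of each other, they show that accuracy $\epsilon$ needs order $\sqrt{\Delta/\kappa}\log(1/\epsilon)$ rounds. Their result restricts the operations of the algorithm and does not apply to randomly partitioned data. They ask for multi-round bounds without the structural restriction. Theorem 3 is such a bound for IID data with missing covariates. Theorem 2 shows that the logarithm can be removed in this setting. The bit lower bounds of Braverman et al. (2016) allow one vector per node to suffice, while those of Ghadiri et al. (2024) concern worst-case inputs.

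Our lower bound adapts the replication argument of Viola and Wigderson (2009) from pointer jumping to Gaussian matrix products. It also uses walk expansions of random matrices (Feldheim and Sodin, 2010) and color coding (Alon, Yuster and Zwick, 1995). Our second algorithm is related to the complex-variable bias correction of Stefanski (1989) and the distinct-index moment estimators of Kong and Valiant (2018). Dereziński and Mahoney (2019) and Zhang and Pilanci (2023) remove inversion bias for complete data by other means.

### 2.2 Model and Attacks

There are $m\ge2$ nodes, and node 1 is a trusted master. Each honest node holds $n$ IID copies of a centered Gaussian vector $V=(X,Y)\in\mathbb R^{p+1}$ with

$$
\kappa I\preceq\Sigma=\mathbb EXX^\top\preceq I,\qquad \mathbb EY^2\le1. \tag{2.1}
$$

The response is always observed. Each covariate is observed with probability $q\in(0,1)$, independently of everything else. The numbers $q$ and $\kappa$ are known. Write $\gamma=\mathbb EXY$, $\theta^\star=\Sigma^{-1}\gamma$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. Note that $\|\theta^\star\|_\Sigma\le1$.

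In each of $T\ge1$ rounds, the master broadcasts a message and each worker replies with at most $B_p$ bits, where $p\log^2p\le B_p\le p^{1+o(1)}$. Computation and randomness are unrestricted. The lower bound allows broadcasts of any length, whereas our algorithms broadcast at most three vectors per round. A fixed set of at most $b$ workers is Byzantine. These workers see all data and send arbitrary replies.

Let $\mathcal R_T(b)$ be the minimax value of

$$
\mathbb E\min\{1,\|\widehat\theta-\theta^\star\|_\Sigma^2\}
$$

over protocols, distributions satisfying (2.1), and attacks. We fix $q,m,T,\chi$ and $\eta\in(0,1/2]$, and let $p\to\infty$ with

$$
p^{1+\eta}\le n\le p^{1/\eta},\qquad \kappa=\Delta/\chi .
$$

Upper bounds on risk refer to the limit superior, and lower bounds to the limit inferior. Constants $c,C$ are positive and absolute, while $c_\eta,C_\eta$ depend only on $\eta$. In particular, none depends on $q$.

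### 2.3 Missingness Correction

To obtain the sharp dependence on $1-q$, we estimate $\Omega=\mathbb EVV^\top$ by a Gaussian Fisher-scoring step (see Hartley and Hocking, 1971). Let $H$ be a positive definite pilot matrix. For a set $M$ of observed coordinates, let $H_M^+$ be $(H_{MM})^{-1}$ padded with zeros. Given a batch of observations, let $\widehat\Omega$ be a symmetric solution of

$$
\sum_iH_{M_i}^+\,(V_iV_i^\top-\widehat\Omega)\,H_{M_i}^+=0. \tag{2.2}
$$

Only observed entries enter this linear system. The blocks of $\widehat\Omega$ that estimate $\Sigma$ and $\gamma$ are denoted by $\widehat\Sigma$ and $\widehat\gamma$.

Let $\lambda=2^{-i_0}$ be the power of two in $[C_0(\kappa+\Delta),2C_0(\kappa+\Delta))$, where $C_0$ is a large absolute constant. Each node builds a pilot from the first half of its data, starting from $H=I$. For $i=i_0,\dots,1$, it solves (2.2) on $\lfloor2^{-i-1}n\rfloor$ fresh observations and resets

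$$
H=\operatorname{diag}(\widehat\Sigma+2^{i-1}\lambda I,\,1).
$$

Node $j$ then solves (2.2) on its second half to obtain $\widehat\Omega_j$. Define

$$
\Omega_\lambda=\operatorname{diag}(\Sigma+\lambda I,1),\qquad \|D\|_\lambda=\|\Omega_\lambda^{-1/2}D\,\Omega_\lambda^{-1/2}\|_{\rm op}.
$$

**Lemma 1 (Local moments).** *With probability tending to one, every nonempty set $S$ of honest nodes satisfies*

$$
\Big\|\frac1{|S|}\sum_{j\in S}\widehat\Omega_j-\Omega\Big\|_\lambda\le\frac{C\Delta}{\lambda\sqrt{|S|}}\le\frac14 .
$$

The proof explains the exponent $3/2$ in (1.1). The masks can obscure only $O((1-q)p)$ directions. In those directions they act like noise of variance $O((1-q)/q)$. The resulting covariance error has order $\{(1-q)/q\}\sqrt{(1-q)p/n}=\Delta$.

## 3. Algorithm and Theory

Throughout this section, put

$$
\mu=\frac{\kappa}{4(\kappa+\lambda)}\asymp\frac1{1+\chi},\qquad \beta=1-\frac{\sqrt\mu}2 .
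$$

### 3.1 Robust Accelerated Surrogate

The master uses its shifted curvature $H_0=2(\widehat\Sigma_1+\lambda I)$ as a preconditioner in the heavy-ball iteration of Polyak (1964). Aggregation follows the resilience principle of Steinhardt, Charikar and Valiant (2018).

**Algorithm 1.** Set $\theta_0=\theta_{-1}=0$. For $t=0,\dots,T-1$:

1. Broadcast $\theta_t$. Honest node $j$ reports $\widehat\Sigma_j\theta_t-\widehat\gamma_j$.
2. For each set of $m-b$ reports, form the averages over all its subsets of size at least $m-2b$. Choose a set for which these averages have the smallest diameter in the norm $\|H_0^{-1/2}\cdot\|_2$. Let $\widehat g_t$ be the average of that set.
3. Put $\theta_{t+1}=\theta_t-H_0^{-1}\widehat g_t+\beta^2(\theta_t-\theta_{t-1})$.

**Theorem 1 (Robust convergence).** *For every $\chi>0$ and $b\le m/4$, Algorithm 1 gives*

$$
\mathcal R_T(b)\le C\Big\{e^{-cT/\sqrt{1+\chi}}+\frac{\chi^2}m\Big\}.
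$$

No smallness condition on the local curvature error is needed. The bound is informative as soon as $m$ is a large multiple of $\chi^2$.

### 3.2 Complex Reweighting

Theorem 1 reaches its residual level after order $\sqrt{1+\chi}\log(m/\chi^2)$ rounds. To remove the logarithm, each node must take several steps per round. Such steps are nonlinear in its data, so averaging normally leaves a bias. We remove that bias with random complex weights.

Let $w=2e^{\mathrm i\varphi}$, where $\varphi$ has density $(1+\cos\varphi)/(2\pi)$ on $[-\pi,\pi]$. Then

$$
|w|=2,\qquad \mathbb Ew=1,\qquad \mathbb Ew^r=0\quad(r\ge2). \tag{3.1}
$$

Node $j$ splits its second half into $J=\lfloor\sqrt p\rfloor$ equal batches and solves (2.2) on each. With independent weights, it forms $\widetilde\Omega_j=J^{-1}\sum_aw_{ja}\widehat\Omega_{ja}$, with blocks $\widetilde\Sigma_j$ and $\widetilde\gamma_j$. Put $\widetilde A_j=(\widetilde\Sigma_j+\lambda I)^{-1}\widetilde\Sigma_j$.

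**Algorithm 2.** For suitable absolute constants $c_1,C_1$, let

$$
\delta=(1+\chi)/\sqrt m,\qquad k=\lceil c_1\log(1/\delta)\rceil,\qquad T'=\lceil C_1/\sqrt\mu\rceil .
$$

Starting from $\theta=0$, run the following stage twice. No node is used more than once.

1. A group of $\lfloor m/4\rfloor$ nodes reports the real parts of $(\widetilde\Sigma_j+\lambda I)^{-1}(\widetilde\gamma_j-\widetilde\Sigma_j\theta)$. Let $r$ be their average, and set $x_0=x_{-1}=0$.
2. In each of $T'$ rounds, a group of $\lfloor m/(4T')\rfloor$ nodes starts from the current pair $(x_t,x_{t-1})$. Each node takes $k$ steps of
$$
x_{t+1}=x_t+r-\widetilde A_jx_t+\beta^2(x_t-x_{t-1}).
$$
The master averages the real parts of the final pairs.
3. Replace $\theta$ by $\theta+x_{kT'}$.

**Theorem 2 (Sufficient rounds).** *If $T\ge C\sqrt{1+\chi}$, then $\mathcal R_T(0)\le C\chi^2/m$. If $\chi\le c$, the same bound holds with $T=1$, by averaging the real parts of $\widetilde\Sigma_j^{-1}\widetilde\gamma_j$.*

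Each worker sends at most two vectors in total. The upload volume therefore has the same order as in one-shot averaging, but the messages are sent in sequence.

### 3.3 Necessary Rounds

**Theorem 3 (Lower bound).** *If $\chi\ge C_\eta$, then for every $m\ge2$, $T\ge1$ and $b\ge0$,*

$$
\mathcal R_T(b)\ge c\,m^{-C_\eta T/\sqrt\chi}.
$$

The proof places a random matrix in a low-variance subspace obscured by the masks. A node's entire sample can then be simulated from one noisy copy of that matrix. The coefficient vector expands into products of about $\sqrt\chi$ random blocks. We show that a round advances through only $O(\log m)$ factors of a typical product, whatever the messages contain.

## 4. Statistical Accuracy

### 4.1 Pooled Risk

**Proposition 1 (Pooled minimax rate).** *If the master holds all $mn$ masked observations, the minimax risk lies between $c\min\{1,\chi^2/m\}$ and $C\min\{1,\chi^2/m\}$.*

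In the original parameters,

$$
\frac{\chi^2}m=\frac{(1-q)^3\,p}{q^2\kappa^2\,mn}.
$$

Hence the residual terms in Theorems 1 and 2 cannot be improved.

### 4.2 Round Complexity

Fix a sufficiently large absolute constant $C_\star$. Let $T^\star(b)$ be the least $T\ge1$ for which $\mathcal R_T(b)\le C_\star\chi^2/m$.

**Corollary 1 (Round complexity).** *Let $b\le m/4$.*

*(i) If $\chi\le c$, then $T^\star(0)=1$. If $m\ge\chi^3$, then*

$$
c_\eta(1+\sqrt\chi)\le T^\star(0)\le C(1+\sqrt\chi).
$$

*(ii) If $1\le\chi\le c\sqrt m$, then*

$$
c_\eta\sqrt\chi\,\frac{\log(m/\chi^2)}{\log m}\le T^\star(b)\le C\sqrt\chi\,\log(m/\chi^2).
$$

*(iii) The supremum of $T^\star(b)$ over $\chi\ge1$ lies between $c_\eta m^{1/4}/\log m$ and $Cm^{1/4}$.*

For comparison, keep $n,p,\kappa$ unchanged and observe every entry. Local least squares is then unbiased. The one-round average has risk at most $p/\{m(n-p-1)\}$, which is the pooled complete-data rate for every $\kappa$. The need for interaction in Corollary 1 is therefore caused by missingness.

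## 5. Discussion

For fixed $q$, the usual bound on the negative curvature of a local corrected loss has order $\Delta$. Our results show that the ratio of this quantity to $\kappa$ is an intrinsic measure of difficulty. When it is large, no imputation, convexification or coding scheme with nearly linear-size messages avoids the extra rounds.

The results have several limits. They concern Gaussian data with $n\ge p^{1+\eta}$, and they keep $m$ and $\chi$ fixed as $p$ grows. The dimension required by the lower-bound proof is very large. The aggregation rule in Algorithm 1 takes time exponential in $m$. We do not determine whether the logarithm is needed under attack. Message lengths between $p^{1+o(1)}$ and $p^2$ also remain open; with $O(p^2)$ numbers, each node can simply send $\widehat\Omega_j$.

Appending independent covariates extends Theorem 3 to $s$-sparse regression, with $s$ replacing $p$ everywhere, including in the message budget. We do not settle the very sparse regime in which messages are much longer than $s$.

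---

# Supplementary Material

## S1. Guide and Notation

Section S2 proves the upper bounds, and Section S3 proves the lower bounds and Corollary 1. Write $\bar q=1-q$. Unmarked norms are Euclidean or operator norms. Terms $o(\cdot)$ and $O(\cdot)$ may depend on the fixed parameters, but are uniform over (2.1).

We use Gaussian concentration and hypercontractivity, the Efron–Stein and Fano inequalities, and the following facts (Tropp, 2012; Vershynin, 2018).

- **Matrix Chernoff.** Consider $n$ IID positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $R$. Their average dominates $I/2$ except with probability $de^{-n/(8R)}$.
- **Hanson–Wright.** For standard Gaussian $\xi$, we have $|\xi^\top N\xi-\operatorname{tr}N|\le C(\|N\|_F\sqrt t+\|N\|t)$ except with probability $2e^{-t}$.
- **Gaussian singular values.** For $k\ge d$, the singular values of a standard Gaussian $k\times d$ matrix lie in $\sqrt k\pm(\sqrt d+t)$ except with probability $2e^{-t^2/2}$.
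- **Sample second moments.** For $n\ge p$ IID vectors in $\mathbb R^p$ with bounded sub-Gaussian norm, the sample second-moment matrix has error $O(\sqrt{p/n})$ except with probability $2e^{-p}$.

On the events used below, honest messages have entries bounded by a power of $p$. Rounding to $O(\log p)$ bits per entry adds $o(1)$ to each error bound, so we ignore it.

## S2. Proofs of Upper Bounds

### S2.1 Local Moments

In the next lemma, $\lambda\in(0,1]$ is arbitrary. Call a pilot *$\lambda$-valid* if $\Omega_\lambda/2\preceq H\preceq2\Omega_\lambda$, and put $\nu=1+2\bar q/(q\lambda)$.

**Lemma S1.** *Consider $J\le\sqrt p$ independent batches of size $n_0$, each with a fixed $\lambda$-valid pilot. Let $E_a=\Omega_\lambda^{-1/2}(\widehat\Omega_a-\Omega)\Omega_\lambda^{-1/2}$. Assume that $Jn_0/p\to\infty$ and*

$$
x:=\nu\sqrt{\bar qp/(Jn_0)}\le1 .
$$

*Each batch has an event, called regularity, that depends only on its masks and fails with probability at most $(p+1)^2e^{-\bar q\sqrt p/128}$. Conditionally on any regular masks:*

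*(i) For unit vectors $u,v$, the variable $u^\top E_av$ is a centered Gaussian quadratic form with variance at most $C\nu^2/n_0$.*

*(ii) For fixed complex numbers $|w_a|\le2$ and every $y\ge1$, we have $\|J^{-1}\sum_aw_aE_a\|\le Cy\{x+o(1)\}$ except with probability $e^{-y\bar qp}$.*

*Proof.* Let $P_M$ be the orthogonal projection onto $\Omega_\lambda^{1/2}\mathbb R^M$, and let $\bar P=\mathbb EP_M$. We first show that, for every symmetric $D$,

$$
\operatorname{tr}(I-\bar P)=\bar qp,\qquad \bar P\succeq I/\nu,\qquad \mathbb E\operatorname{tr}(P_MDP_MD)\ge\operatorname{tr}(\bar PD\bar PD). \tag{S2.1}
$$

The first identity counts missing coordinates.

For the second claim, take a unit vector $u$ and put $a=\Omega_\lambda^{-1/2}u$. Obtain $a'$ by multiplying each covariate coordinate $a_l$ by $\mathbf 1\{l\in M\}/q$. The vector $u'=\Omega_\lambda^{1/2}a'$ lies in the range of $P_M$ and has mean $u$. Also,

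$$
\mathbb E\|u'\|^2=1+\frac{\bar q}q\sum_{l\le p}a_l^2(\Omega_\lambda)_{ll}\le\nu .
$$

Hence $1=\mathbb E\langle P_Mu,u'\rangle\le(\nu\,u^\top\bar Pu)^{1/2}$.

The third claim is a matrix form of the inequality of Harris (1960). Both $F=P_M$ and $G=DP_MD$ increase with $M$ in the semidefinite order. Averaging over one mask coordinate gives

$$
\mathbb E\operatorname{tr}(FG)-\operatorname{tr}(\mathbb EF\,\mathbb EG)=q\bar q\operatorname{tr}\{(F_1-F_0)(G_1-G_0)\}\ge0,
$$

where the subscripts give the value of that coordinate. Averaging preserves monotonicity in the other coordinates, so induction completes the proof of (S2.1).

Now let $Q_M=\Omega_\lambda^{1/2}H_M^+\Omega_\lambda^{1/2}$. Validity gives $P_M/2\preceq Q_M\preceq2P_M$. On symmetric matrices define $\mathcal F(D)=\mathbb EQ_MDQ_M$, and let $\widehat{\mathcal F}$ be the corresponding batch average. By (S2.1),

$$
\langle D,\mathcal FD\rangle\ge\tfrac14\operatorname{tr}(\bar PD\bar PD)\ge\|D\|_F^2/(4\nu^2).
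$$

Call the batch regular if $\widehat{\mathcal F}\succeq\mathcal F/2$. Matrix Chernoff applies with $R=16\nu^2$. Since $n_0/\nu^2\ge\bar q\sqrt p$, it gives the stated probability.

Put $z_i=\Omega_\lambda^{-1/2}V_i$, whose covariance is at most $2I$. For unit $u,v$, define

$$
D=\widehat{\mathcal F}^{-1}\{(uv^\top+vu^\top)/2\},\qquad s^2=(u^\top\bar P^{-1}u)(v^\top\bar P^{-1}v).
$$

By (2.2), $u^\top E_av$ is the centered version of $n_0^{-1}\sum_iz_i^\top Q_{M_i}DQ_{M_i}z_i$. Regularity gives $\langle D,\widehat{\mathcal F}D\rangle\le8s^2$. Therefore

$$
\frac1{n_0}\sum_i\|Q_{M_i}DQ_{M_i}\|_F^2\le32s^2,\qquad \|D\|_F\le8\nu s .
$$

Since $s\le\nu$, this proves (i).

For (ii), put $n'=Jn_0$. Hanson–Wright bounds the real and imaginary parts of $u^\top(J^{-1}\sum_aw_aE_a)v$ by

$$
C\{s\sqrt{t/n'}+\nu st/n'\},
$$

each with failure probability $2e^{-t}$. Let $\mathcal B$ be the span of the eigenvectors of $\bar P$ with eigenvalues below $1/2$. By (S2.1), $\dim\mathcal B\le2\bar qp$.

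On the block $\mathcal B\times\mathcal B$, use $1/4$-nets, $s\le\nu$ and $t=Cy\bar qp$. This gives operator norm at most $Cyx$. On the other three blocks, use $s\le\sqrt{2\nu}$ and $t=Cyp$. Since $\nu\le\sqrt{n'/(\bar qp)}$, their norms are $O(y(p/n')^{1/4})$. ∎

*Proof of Lemma 1.* The pilot $I$ is $1$-valid. If $\|\widehat\Omega-\Omega\|_{\lambda'}\le1/4$, then $\operatorname{diag}(\widehat\Sigma+\lambda'I/2,1)$ is $\lambda'/2$-valid.

The step at $\lambda'=2^i\lambda$ uses at least $\lfloor n\lambda/2\rfloor$ observations, and $n\lambda/p\to\infty$. At this step, $x\le C2^{-i/2}\Delta/\lambda+o(1)$. For large $C_0$, Lemma S1 shows that all $O(\log p)$ steps succeed with probability tending to one.

Condition on the final pilots and apply Lemma S1 with $J=|S|$ and $n_0=\lfloor n/2\rfloor$. A union bound over at most $2^m$ sets finishes the proof. ∎

### S2.2 Robust Convergence

**Lemma S2.** *Let $H_0\succ0$, write $|v|^2=v^\top H_0v$, and suppose that $A=H_0^{-1}\Sigma$ has spectrum in $[\mu,1]$. If*

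$$
e_{t+1}=e_t-Ae_t+\beta^2(e_t-e_{t-1}),
$$

*then $\|e_t\|_\Sigma\le C\beta^t(|e_0|+|e_{-1}|)$. If also $e_0=e_{-1}$, then $\|e_t\|_\Sigma\le C\beta^t\|e_0\|_\Sigma$.*

*Proof.* The map $A$ is self-adjoint for $|\cdot|$, and $\|v\|_\Sigma=|A^{1/2}v|$. On an eigenspace with eigenvalue $a$, put $\cos\vartheta=(1+\beta^2-a)/(2\beta)>0$. Then $\sin^2\vartheta\ge1-\cos\vartheta\ge3a/8$, and

$$
e_t=\beta^t\,\frac{e_0\sin((t+1)\vartheta)-\beta e_{-1}\sin(t\vartheta)}{\sin\vartheta}.
$$

This proves the first bound. If $e_0=e_{-1}$, the fraction equals

$$
e_0\Big\{\cos(t\vartheta)+\frac{\cos\vartheta-\beta}{\sin\vartheta}\sin(t\vartheta)\Big\}.
$$

The second bound follows from $|\cos\vartheta-\beta|\le(1-\cos\vartheta)+\sqrt a/2\le2\sin\vartheta$. ∎

We also use the inequalities $|v|\le\|v\|_\Sigma/\sqrt\mu$ and $\Delta/(\lambda\mu)\le8\chi$.

*Proof of Theorem 1.* Work on the event of Lemma 1. Then $\Sigma+\lambda I\preceq H_0\preceq4(\Sigma+\lambda I)$, so Lemma S2 applies. Put $e_t=\theta_t-\theta^\star$.

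In the aggregation norm, every average of at least $m/2$ honest reports is within

$$
\zeta_t=\frac{C\Delta}{\lambda\sqrt m}(1+|\theta_t|)
$$

of $\Sigma e_t$. This holds for all $\theta_t$ simultaneously.

Some set of $m-b$ reports is entirely honest. The selected set therefore has diameter at most $2\zeta_t$. It contains at least $m-2b$ honest reports, so $\widehat g_t$ is within $3\zeta_t$ of $\Sigma e_t$.

Thus $e_t$ follows the recursion of Lemma S2 with perturbations of $|\cdot|$-norm at most $3\zeta_t$. Since $\sum_{i\ge0}\beta^i=2/\sqrt\mu$, superposition gives

$$
\|e_t\|_\Sigma\le C\beta^t+\frac{C\chi}{\sqrt m}\Big(2+\max_{t'<t}\|e_{t'}\|_\Sigma\Big).
$$

If $C\chi/\sqrt m\le1/2$, induction bounds the maximum by a constant and proves the theorem. Otherwise the claim follows because the loss is at most one. ∎

### S2.3 Complex Reweighting

Condition on valid pilots and on the event that every batch is regular. This has probability tending to one. The batches within a node remain IID and unbiased. For one node, write

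$$
\Xi=\Omega_\lambda^{-1/2}(\widetilde\Omega-\Omega)\Omega_\lambda^{-1/2},\qquad \bar w=J^{-1}\sum_aw_a .
$$

Since $\bar w\to1$ in probability, Lemma S1 gives $\|\Xi\|\le C\Delta/\lambda\le1/4$ with probability tending to one. It also shows that each moment of $\|\Xi\|$ is bounded.

**Lemma S3.** *For fixed $r\ge1$, uniformly over unit vectors $u,v$ and matrices with $\|N_i\|\le1$,*

$$
\mathbb E\,|u^\top\Xi N_1\Xi\cdots N_{r-1}\Xi v|^2\to0 .
$$

*Proof.* Call the expression inside the modulus $f(\widetilde\Omega)$. It is a polynomial without complex conjugates. By (3.1), all terms with a repeated batch index vanish in $\mathbb E\widetilde\Omega^{\otimes h}$. Hence $\mathbb E\widetilde\Omega^{\otimes h}=\mathbb E\bar w^h\,\Omega^{\otimes h}$ for every $h$, and

$$
|\mathbb Ef(\widetilde\Omega)|=|\mathbb Ef(\bar w\Omega)|\le2^r\,\mathbb E|\bar w-1|^r\to0 .
$$

For the variance, write $\Xi=\sum_a\Xi_a$, where

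$$
\Xi_a=J^{-1}\Omega_\lambda^{-1/2}(w_a\widehat\Omega_a-\Omega)\Omega_\lambda^{-1/2}.
$$

Here $\nu^2/n_0=O(J/p)$. For fixed unit vectors, Lemma S1(i) and hypercontractivity give, in every fixed moment,

$$
u^\top\Xi_av=O(J^{-1}),\qquad \|\Xi_av\|=O(J^{-1/2}).
$$

Lemma S1(ii) also bounds the moments of $\|\Xi-\Xi_a\|$, and hence those of $\|\Xi_a\|$.

Expand the change in $f$ caused by deleting $\Xi_a$. In each term, the vectors outside the first and last occurrences of $\Xi_a$ are independent of batch $a$. If there is one occurrence, use the first bound above. If there are several, apply the second bound at both ends and use Hölder's inequality. Every term is $O(J^{-1})$ in $L^2$, so Efron–Stein gives variance $O(J^{-1})$. ∎

*Proof of Theorem 2.* Take $H_0=\Sigma+\lambda I$ and work in the coordinates $v\mapsto H_0^{1/2}v$. Let $\Xi_{11}$ and $\xi$ be the covariate and cross blocks of $\Xi$. In these coordinates,

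$$
\widetilde A=(I+\Xi_{11})^{-1}(A+\Xi_{11}).
$$

The report in Step 1 is the real part of

$$
(I+\Xi_{11})^{-1}\{A(\theta^\star-\theta)+\xi-\Xi_{11}\theta\}.
$$

Define a node's error as its report minus the value of that report at $\Xi=0$.

*Orthogonality.* A node's input is independent of its own data. For bounded inputs, Neumann expansion expresses its error as a uniformly convergent series of the monomials in Lemma S3. Its inner product with any bounded vector independent of the node therefore tends to zero in probability.

Given two nodes, apply this to the one that speaks later, or to either one if they speak together. Their errors are asymptotically orthogonal, even after bounded deterministic linear maps. All bounds below hold with probability tending to one.

*Small $\chi$.* If $\chi\le c$, then $\mu$ is bounded below and $\|\Xi\|\le C\chi\mu\le\mu/2$. The error of $\widetilde\Sigma^{-1}\widetilde\gamma$ is $(A+\Xi_{11})^{-1}(\xi-\Xi_{11}\theta^\star)$. It has norm at most $C\chi$ and admits the same type of expansion. By orthogonality, the average has error at most $C\chi/\sqrt m$.

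*Other $\chi$.* Now $\delta\asymp\chi/\sqrt m$. We may assume that $\delta$ is below a small constant, since the claim is otherwise trivial.

Consider a stage starting with $\|\theta\|_\Sigma\le2$. Each error in Step 1 has $|\cdot|$-norm at most $C/\sqrt\mu$. By orthogonality, $x^\star=A^{-1}r$ satisfies

$$
\|x^\star-(\theta^\star-\theta)\|_\Sigma\le C/(\mu\sqrt m)\le C\delta . \tag{S2.2}
$$

Put $R=\|x^\star\|_\Sigma$. By Lemma S2, the iteration with $A$ in place of $\widetilde A_j$ stays within $C\beta^tR$ of $x^\star$.

Suppose that the actual pairs so far are within $R+o(1)$ of this trajectory in $\Sigma$-norm. Since $\widetilde A_j$ has norm at most $2$, each node's error after $k$ steps has $|\cdot|$-norm at most $C6^kR/\sqrt\mu+o(1)$. By Lemma S2 and orthogonality, the squared $\Sigma$-norm of the accumulated error is at most

$$
\frac{C\,36^kR^2}{\mu\lfloor m/(4T')\rfloor}\sum_{i\ge0}\beta^{2ki}+o(1)\le CC_1\,36^k\delta^2R^2+o(1).
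$$

Choose $c_1=1/(2\log36)$ and $C_1=2/c_1$. Then $36^k\le36\,\delta^{-1/2}$ and $\beta^{kT'}\le\delta$. For small $\delta$, the last display is at most $\delta R^2+o(1)$, which closes the induction. Together with (S2.2), this gives

$$
\|\theta^{\rm new}-\theta^\star\|_\Sigma\le2\sqrt\delta\,\|\theta-\theta^\star\|_\Sigma+C\delta .
$$

Two stages starting from zero give error at most $C\delta$ in $2(T'+1)$ rounds. ∎

## S3. Proofs of Lower Bounds

### S3.1 An Obscured Subspace

In this section, $M$ denotes the set of observed covariates. Put $d=\lfloor\bar qp/64\rfloor$ and $\tau=\bar q/16$, and split the covariates into two halves.

We claim that there is a $p\times2d$ matrix $U=\operatorname{diag}(U_1,U_2)$ with orthonormal columns such that

$$
I-U_MU_M^\top\succeq\tau I \tag{S3.1}
$$

except with mask probability $Ce^{-c\bar qp}$. Here each $U_i$ has $d$ columns, and $U_M$ consists of the observed rows of $U$.

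To see this, take $U_i=N_i(N_i^\top N_i)^{-1/2}$ with $N_i$ standard Gaussian. Except with the stated probability, $\|N_i\|\le\sqrt p$, each half has at least $\bar qp/4$ missing rows, and those rows of $N_i$ have smallest singular value at least $\sqrt{\bar qp}/4$. Then $U_{M^c}^\top U_{M^c}\succeq\tau I$, which implies (S3.1). Averaging yields a deterministic $U$, which we now fix.

Given $S\succeq\kappa I$ and $g\in\mathbb R^{2d}$ with $\|S+gg^\top\|\le1$, consider

$$
Y\sim N(0,1),\qquad X\mid Y\sim N(UgY,\ I-UU^\top+USU^\top). \tag{S3.2}
$$

This distribution satisfies (2.1), and $\theta^\star=U(S+gg^\top)^{-1}g$. Below, $e_1$ is the first standard basis vector.

*Proof of Proposition 1.* The upper bound follows from Theorem 1. For the lower bound, let $v$ range over vectors of norm $\delta\le1/2$ supported on the last $d$ coordinates. Set

$$
g=\sqrt\kappa\,e_1,\qquad S_v+gg^\top=4\kappa(I+e_1v^\top+ve_1^\top).
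$$

Then $\sqrt\kappa\,\theta^\star=U(e_1-v)/\{4(1-\delta^2)\}$.

For a mask satisfying (S3.1), the Kullback–Leibler divergence between $v$ and $v'$ is at most

$$
\|U_M(S_v-S_{v'})U_M^\top\|_F^2/(2\tau^2).
$$

The matrix $U(S_v-S_{v'})U^\top$ has zero diagonal. The mean of this bound is therefore at most $Cq^2\kappa^2\delta^2/\tau^2$. Every other mask has divergence at most $C$, because the conditional covariances dominate $\kappa I$.

The divergence for the full sample is thus at most $Cmd\delta^2/\chi^2+o(1)$. Choose $e^{cd}$ vectors $v$ separated by $\delta/2$, and take $\delta^2=c\min\{1,\chi^2/m\}$. Fano's inequality and $\|\cdot\|_\Sigma\ge\sqrt\kappa\|\cdot\|$ complete the proof. ∎

### S3.2 Simulating Masked Samples

Let $W$ be a symmetric $2d\times2d$ matrix whose two diagonal $d\times d$ blocks vanish and whose upper-right block has IID $N(0,1/d)$ entries. Let $W_1,\dots,W_m$ be independent copies of $W$. Fix $z\in(2,5/2]$ and a known vector $g$, and put

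$$
S=\sigma(zI-W-e_1e_1^\top),\qquad \sigma=c_\eta\Delta . \tag{S3.3}
$$

**Lemma S4.** *For sufficiently small $c_\eta$, a node holding $W+W_j$ can generate $n$ records whose conditional law given $W$ is within $o(1)$, in total variation, of $n$ masked records from (S3.2). This holds uniformly over $W$ with $\|W\|\le3$ and $S\succeq\kappa I$.*

*Proof.* The node first draws the masks and responses. All masks satisfy (S3.1) with probability tending to one. It then suffices to generate, for each mask, a vector with law $N(0,I+F)$, where

$$
F=U_MSU_M^\top/\tau,\qquad \|F\|=O(\sqrt{p/n}).
$$

Indeed, the node can multiply this vector by $\sqrt\tau$ and add an independent $N(U_MgY,(1-\tau)I-U_MU_M^\top)$ vector.

*An ideal recursion.* Let $k_0=\lceil3/\eta\rceil$. Let $a(x)=\sum_{k\le k_0}a_kx^k$ be the degree-$k_0$ Taylor polynomial at zero of

$$
\Big(1+x-\tfrac14\sum_{k=0}^{k_0-1}x^{2k}\Big)^{1/2}.
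$$

With independent standard Gaussian vectors $\zeta,\xi_k\in\mathbb R^M$, define

$$
v^{(k_0)}=a_{k_0}\zeta,\qquad v^{(k)}=a_k\zeta+Fv^{(k+1)}+\xi_k/2\quad(k=k_0-1,\dots,0).
$$

The covariance of $v^{(0)}$ is

$$
a(F)^2+\tfrac14\sum_{k<k_0}F^{2k}=I+F+O(\|F\|^{k_0+1}).
$$

Over all $n$ records, the divergence from the desired law is $O(p^2(p/n)^{k_0})=o(1)$. Also, every $v^{(k)}$ has covariance at most $C_\eta I$ on $\mathbb R^M$.

*Implementation.* Let $N_1,\dots,N_{k_0}$ be independent copies of $\sqrt{k_0}\,W$ generated by the node, with average $\bar N$. The matrices $W_j+N_k-\bar N$ are independent copies of $\sqrt{k_0}\,W$. The node therefore has $k_0$ independent noisy observations of $W$.

At each level of the recursion, it uses a fresh observation in place of $W$. Let $v_1,\dots,v_n$ be the current inputs for the $n$ records, padded with zeros. Given these inputs, the resulting errors are jointly centered Gaussian with a covariance known to the node.

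To bound this covariance, take test vectors $t_l$ supported on $M_l$. Let $v_l^{[i]}$ be the restriction of $v_l$ to the half that does not contain coordinate $i$. The tested error has variance at most

$$
\frac{2k_0\sigma^2}{\tau^2d}\sum_i\Big\|\sum_{l:\,i\in M_l}t_{l,i}\,v_l^{[i]}\Big\|^2\le\frac{2k_0\sigma^2\Lambda}{\tau^2d}\sum_l\|t_l\|^2,
$$

where

$$
\Lambda=\max_i\Big\|\sum_{l:\,i\in M_l}v_l^{[i]}v_l^{[i]\top}\Big\| .
$$

Under the ideal recursion, the vectors $\mathbf 1\{i\in M_l\}v_l^{[i]}$ are IID and sub-Gaussian given $W$. Their second-moment matrix is at most $C_\eta q^2I$, since masks on opposite halves are independent. Hence $\Lambda\le2C_\eta nq^2$ at every level, with probability tending to one.

On this event, the error covariance has norm at most $C_\eta'\sigma^2nq^2/(\bar q^3p)=C_\eta'c_\eta^2$. Choose $c_\eta$ so that this is at most $1/4$. The node then adds independent Gaussian noise to make the covariance exactly $I/4$. The implemented and ideal recursions can thus be coupled to agree until the bound on $\Lambda$ first fails, which has probability $o(1)$. ∎

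### S3.3 Matrix Products

**Lemma S5.** *Fix $h\ge1$, and let $G_1,\dots,G_h$ be independent $d\times d$ matrices with IID $N(0,1/d)$ entries. For $t=1,\dots,h$, let $\pi_t$ be a message of $B=d^{1+o(1)}$ bits that depends only on earlier messages and on the matrices other than $G_t$. If $\widehat u$ is a function of the messages with $\|\widehat u\|\le1$, then*

$$
\mathbb E\langle\widehat u,G_h\cdots G_1e_1\rangle\to0
$$

*as $d\to\infty$, uniformly over such protocols.*

*Proof.* Put

$$
\ell=\lfloor d^{1/h}\rfloor,\qquad r_t=\ell^{t-1},\qquad \alpha=\sqrt{B/(\ell d)},\qquad \bar G_t=\tfrac13G_t\mathbf 1\{\|G_t\|\le3\}.
$$

Note that $\alpha\to0$.

A *level-$t$ protocol* involves only $G_t,\dots,G_h$ and messages $\pi_t,\dots,\pi_h$, under the same visibility rule. Each message has $r_tB$ bits. The output $\widehat Q$ is a function of the messages and has $r_t$ columns, each of norm at most one. Define

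$$
\Psi_t=\sup\frac1{r_t}\log\mathbb EZ,\qquad Z=\exp\{\alpha d\,\langle\widehat Q,\bar G_h\cdots\bar G_tQ\rangle\}.
$$

The supremum is over level-$t$ protocols and fixed $d\times r_t$ matrices $Q$ with $\|Q\|\le1$.

At level $h$, the output is constant. By symmetry, truncation can only decrease the Gaussian exponential moment. Hence $\Psi_h\le\alpha^2d$.

Let $t<h$, and take independent copies $G_t^{(1)},\dots,G_t^{(\ell)}$ of $G_t$. The first message does not depend on $G_t$, so it is the same for all copies. Jensen's inequality gives

$$
(\mathbb EZ)^\ell\le\mathbb E\prod_{i=1}^\ell Z(G_t^{(i)},G_{>t})\le\sum_\pi\mathbb E\prod_{i=1}^\ell Z_\pi(G_t^{(i)},G_{>t}). \tag{S3.4}
$$

Here $Z_\pi$ is the value of $Z$ when the first message is forced to equal $\pi$. The sum has $2^{r_tB}$ terms.

Fix $\pi$ and the copies. The $\ell$ parallel runs form a level-$(t+1)$ protocol, with input matrix

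$$
\bar Q'=[\bar G_t^{(1)}Q,\dots,\bar G_t^{(\ell)}Q].
$$

Let $Q'$ be the same matrix without the truncation indicators. Let $D$ be the Frobenius distance from $Q'$ to the operator-norm unit ball. Zeroing columns preserves this ball, so $\bar Q'$ is also within $D$ of it.

Replacing $\bar Q'$ by a nearest point of the ball changes the exponent by at most $\alpha d\sqrt{r_{t+1}}\,D$. Each term of (S3.4) is therefore at most

$$
e^{r_{t+1}\Psi_{t+1}}\,\mathbb E\exp\{\alpha d\sqrt{r_{t+1}}\,D\}.
$$

The matrix $3Q'$ is a $d\times r_{t+1}$ matrix of IID $N(0,1/d)$ entries multiplied on the right by a contraction. Since $r_{t+1}\le d$, the variable $D$ has median zero for large $d$. It is $d^{-1/2}$-Lipschitz in the underlying standard Gaussians. Thus $\mathbb ED\le d^{-1/2}$, and Gaussian concentration gives

$$
\log\mathbb E\exp\{\alpha d\sqrt{r_{t+1}}\,D\}\le1+\alpha^2d\,r_{t+1}.
$$

Taking logarithms in (S3.4) and dividing by $r_{t+1}$ yields

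$$
\Psi_t\le\Psi_{t+1}+\alpha^2d+2B/\ell=\Psi_{t+1}+3\alpha^2d .
$$

Hence $\Psi_1\le3h\alpha^2d$. By Jensen's inequality, $\mathbb E\langle\widehat u,\bar G_h\cdots\bar G_1e_1\rangle\le3h\alpha$. The same bound holds for $-\widehat u$. Finally, Cauchy–Schwarz removes the truncation, since $\mathbb E\|G_h\cdots G_1e_1\|^2=1$ and $\mathbb P(\|G_t\|>3)\to0$. ∎

### S3.4 Path Expansion

Regard the entries of $W$ as edge weights on a complete bipartite graph. Let $\phi_h(i)$ be the sum, over self-avoiding paths of length $h$ from vertex $1$ to vertex $i$, of the product of the edge weights. Then $\phi_0=e_1$, $\mathbb E\|\phi_h\|^2\to1$, and $\phi_h(1)=0$ for $h\ge1$. With $\phi_{-1}=0$, we claim that

$$
\mathbb E\|W\phi_h-\phi_{h+1}-\phi_{h-1}\|^2=O(1/d). \tag{S3.5}
$$

Extend each path by one edge. There are three cases.

- A step to a new vertex gives $\phi_{h+1}$.
- Backtracking multiplies each path of length $h-1$ by a sum of $d-O(1)$ squared weights, independent of the weights on that path. This sum is $1+O(d^{-1/2})$ in $L^2$. Different paths remain orthogonal by sign symmetry.
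- A step to any earlier vertex gives one of $O(d^h)$ walks with $h+1$ distinct edges. Each has variance $d^{-h-1}$, and each edge set occurs at most twice.

These three cases prove (S3.5).

For $\rho\in(0,1)$ and $z=\rho+1/\rho$, put

$$
y=\rho^{-1}(zI-W)^{-1}e_1,\qquad y_K=\sum_{h=0}^K\rho^h\phi_h .
$$

By (S3.5), in $L^2$,

$$
(zI-W)y_K=\rho^{-1}e_1+\rho^{K+1}\phi_K-\rho^K\phi_{K+1}+o(1).
$$

The event $\mathcal G_0=\{\|W\|\le2+d^{-1/4}\}$ has probability tending to one. It follows that

$$
\lim_{K\to\infty}\limsup_{d\to\infty}\mathbb E\,\mathbf 1_{\mathcal G_0}\|y-y_K\|^2=0,\qquad e_1^\top(zI-W)^{-1}e_1\xrightarrow{\ \mathbb P\ }\rho . \tag{S3.6}
$$

**Lemma S6.** *Suppose that node $j$ holds $W+W_j$. Let $\widehat y$ be the output of a $T$-round protocol, with norm bounded by a constant. Put $L=\lceil2(T+1)(4\log m+5)\rceil$. For each fixed $K\ge L$,*

$$
\liminf\mathbb E\|\widehat y-y_K\|^2\ge\frac13\sum_{h=L}^K\rho^{2h}.
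$$

*Proof.* Give every worker the master's input and all earlier replies, and make all coins public. Broadcasts are then unnecessary. Round $\widehat y$ to $O(p\log p)$ bits and treat it as a message in round $T+1$.

*Components.* Take independent copies $W^{(a)}$ of $W$, indexed by $a\in\{0,1\}^m$, and represent

$$
W=2^{-m/2}\sum_aW^{(a)},\qquad W_j=2^{-m/2}\sum_a\{2a(j)-1\}W^{(a)}.
$$

The coefficient vectors are orthonormal, so this gives the correct joint law. The matrix $W+W_j$ involves only components with $a(j)=1$. Say that node $j$ *misses* $a$ if $a(1)=a(j)=0$. In that case, neither its input nor the master's depends on $W^{(a)}$.

For a sequence $a_1,a_2,\dots$, put $t_0=0$. Let $t_i$ be the first time by which every node has missed one of $a_{t_{i-1}+1},\dots,a_{t_i}$. Call $(a_1,\dots,a_h)$ *hard* if $t_{T+1}\le h$.

For IID uniform components, each increment $t_i-t_{i-1}$ has mean at most

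$$
\sum_{t\ge0}\min\{1,m(3/4)^t\}\le4\log m+5 .
$$

By Markov's inequality, at least half of the sequences of any length $h\ge L$ are hard.

*Independent blocks.* Divide each side of the graph into $N$ classes of size $\lfloor d/N\rfloor$, discarding leftovers. Here $N$ is fixed, and vertex $1$ belongs to a class $c_0$. For distinct classes $c_0,\dots,c_h$ on alternating sides and a hard sequence, consider

$$
2^{-mh/2}\,W^{(a_h)}_{c_hc_{h-1}}\cdots W^{(a_1)}_{c_1c_0}\,e_1, \tag{S3.7}
$$

viewed as a vector supported on $c_h$. Its $h$ blocks are independent. Condition on all other blocks and on the coins.

Assign the message of node $j$ in round $i$ to an index $t\in(t_{i-1},t_i]$ at which it misses $a_t$. All messages from earlier rounds have smaller indices. This message can be computed from those messages and the blocks other than the $t$-th. After concatenating messages with the same index and rescaling, Lemma S5 applies. The expected inner product of $\widehat y$ with (S3.7) therefore tends to zero.

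*Conclusion.* Let $\psi_h$ be the sum of all vectors (S3.7) of length $h$, and put $\psi=\sum_{h=L}^K\rho^h\psi_h$. The number of such vectors does not depend on $d$, so $\mathbb E\langle\widehat y,\psi\rangle\to0$.

Expanded in the component entries, $y_K$ is a sum of orthogonal monomials, and $\psi$ is a subsum. Hence $\mathbb E\langle y_K,\psi\rangle=\mathbb E\|\psi\|^2$. For $N$ large compared with $K^2$, at least two thirds of the paths visit distinct classes. Thus $\liminf\mathbb E\|\psi_h\|^2\ge1/3$. Expanding $\mathbb E\|y_K-\widehat y-\psi\|^2\ge0$ gives

$$
\mathbb E\|\widehat y-y_K\|^2\ge\mathbb E\|\psi\|^2-o(1),
$$

which proves the lemma. ∎

### S3.5 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* It suffices to take $b=0$. Use (S3.2) and (S3.3) with

$$
\rho=1-\sqrt{2\kappa/\sigma}=1-\sqrt{2/(c_\eta\chi)},\qquad z=\rho+1/\rho,\qquad g=\sqrt{\sigma(1-\rho)}\,e_1 .
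$$

For $\chi\ge8/c_\eta$, we have $\rho\ge1/2$.

*Membership in the model.* Let $z'=(z+2)/2$, so that $z-z'=(1-\rho)^2/(2\rho)$. Apply (S3.6) at both $z$ and $z'$. There is an event $\mathcal G\subseteq\mathcal G_0$, with probability tending to one, on which

$$
e_1^\top(z'I-W)^{-1}e_1<1,\qquad e_1^\top(zI-W)^{-1}e_1=\rho+o(1).
$$

The first inequality gives $z'I-W-e_1e_1^\top\succ0$. Hence $S\succeq\sigma(z-z')I\succeq\kappa I$. Since $\sigma\to0$, the distribution satisfies (2.1) on $\mathcal G$.

*The target.* On $\mathcal G$, the spectral theorem gives

$$
\|y\|^2\le\frac{e_1^\top\{(z'I-W)^{-1}-(zI-W)^{-1}\}e_1}{\rho^2(z-z')}\le\frac5{1-\rho}.
$$

Also, $S+gg^\top=\sigma(zI-W-\rho e_1e_1^\top)$. The Sherman–Morrison formula yields

$$
\sqrt\kappa\,U^\top\theta^\star=\{a+o(1)\}\,y,\qquad a=\frac{\rho\sqrt{1-\rho}}{\sqrt2\,(1+\rho)},\qquad \frac{1-\rho}{18}\le a^2\le\frac{1-\rho}8 .
$$

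*Reduction.* Take any regression protocol and run it on the records simulated by Lemma S4. Let $\widehat y$ be the projection of $\sqrt\kappa\,U^\top\widehat\theta/a$ onto the ball of radius $\sqrt{5/(1-\rho)}$. On $\mathcal G$, this ball contains $y$, so

$$
a^2\|\widehat y-y\|^2\le4\min\{1,\|\widehat\theta-\theta^\star\|_\Sigma^2\}+o(1).
$$

Simulation changes the expectation of this bounded loss by $o(1)$.

Now apply Lemma S6. The complement of $\mathcal G$ contributes $o(1)$ to $\mathbb E\|\widehat y-y_K\|^2$, because $\|y_K\|$ has bounded fourth moment by hypercontractivity. Letting $K\to\infty$ and using (S3.6), we find that the worst-case risk has limit inferior at least

$$
\frac{a^2}4\cdot\frac{\rho^{2L}}{3(1-\rho^2)}\ge c\,e^{-4L(1-\rho)}\ge c\,m^{-C_\eta T/\sqrt\chi}.
$$

This proves the theorem. ∎

*Proof of Corollary 1.* The upper bounds in (i) and (ii) follow from Theorems 2 and 1. For $\chi\ge C_\eta$, Theorem 3 forces

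$$
T^\star(b)\ge\frac{\sqrt\chi}{C_\eta\log m}\,\log\frac{cm}{C_\star\chi^2}.
$$

This gives both lower bounds for large $\chi$. For bounded $\chi$, they follow from $T^\star\ge1$.

For the lower bound in (iii), take $\chi=c\sqrt m$; bounded $m$ is again trivial. For the upper bound, use Theorem 1 and the inequality $\sqrt\chi\log(m/\chi^2)\le Cm^{1/4}$ when $1\le\chi\le\sqrt m$. When $\chi>\sqrt m$, the target risk exceeds one and $T^\star=1$. ∎
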